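\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\begin{document}

\title{\bf Turnpike Property of Linear-Quadratic Mean-Field Games with Regime Switching: Characterization and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

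\paragraph{Abstract.}
We study linear-quadratic mean-field games with additive individual noise. The common noise is a finite Markov chain with at least two regimes and positive switching rates. Without monotonicity or smallness assumptions, we show that the strong turnpike property of the conditional means is equivalent to an a priori estimate uniform in the horizon, and also to the convergence of a nonsymmetric Riccati system to a doubly stabilizing solution. We then prove that, for rational coefficients, deciding this property is equivalent to the halting problem. It remains undecidable in state dimension three, for one fixed chain with many regimes, among games that have a unique equilibrium on every horizon. The existence of a square-integrable equilibrium on $[0,1]$ is undecidable too. Both undecidability results extend to open-loop equilibria of two-player games. The second extends to constant-coefficient linear forward-backward equations driven by a multidimensional Brownian motion. The proofs rest on an exact embedding of arbitrary polynomial differential equations into the Riccati system.

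\section{Introduction}

Throughout, $(\Omega,\mathcal F,\PP)$ is a complete probability space carrying a scalar Brownian motion $W$ and an independent Markov chain $\alpha$ on $\cM=\{1,\dots,m_0\}$. The chain has generator $(\lambda_{\imath\jmath})$ and an arbitrary deterministic initial regime. The augmented filtrations of $\alpha$ and of $(W,\alpha)$ are $\FF^\alpha=\{\mathcal F^\alpha_t\}$ and $\FF=\{\mathcal F_t\}$. We write
\[
\E^\alpha_t[\,\cdot\,]=\E[\,\cdot\mid\mathcal F^\alpha_t],\qquad
\Lambda[P](\imath)=\sum_{\jmath\in\cM}\lambda_{\imath\jmath}P(\jmath).
\]

An agent in a large population takes the average state $m(\cdot)$ and the average control $v(\cdot)$ as given square-integrable $\FF^\alpha$-adapted processes. Its own state satisfies
\begin{equation}\label{state}
dX=\big[AX+\bar Am+Bu+\bar Bv+b\big]dt+\sigma\,dW,\qquad X(0)=x\in\R^n.
\end{equation}
Over square-integrable $\FF$-progressive controls $u$, it minimizes
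\begin{align}\label{cost}
J_T(u;m,v)=\E\Big[&\int_0^T\big(\lan QX,X\ran+2\lan\bar Qm+q,X\ran+\lan Ru,u\ran\big)dt\nonumber\\
&+\lan GX(T),X(T)\ran+2\lan\bar Gm(T),X(T)\ran\Big].
\end{align}
All matrices are functions on $\cM$, evaluated at the current regime. Our standing assumption is the following.

\medskip\noindent
{\bf (A1).} (1) $m_0\ge2$, and $\lambda_{\imath\jmath}>0$ for $\imath\ne\jmath$.

(2) $Q,G,R$ are symmetric, with $Q,G\ge0$ and $R>0$. The other matrices and the vector $\sigma$ are arbitrary.

(3) $b,q$ are $\FF^\alpha$-progressive, and $\xi(t):=\E(|b(t)|^2+|q(t)|^2)$ satisfies $\sup_{t\ge0}\int_t^{t+1}\xi(s)ds<\infty$.

\medskip\noindent
{\bf Problem (MF-G)$_T$.} Find an \emph{equilibrium}, that is, a pair $(\bar X_T,\bar u_T)$ which is optimal for \eqref{state}--\eqref{cost} when
\[
m(t)=\E^\alpha_t[\bar X_T(t)],\qquad v(t)=\E^\alpha_t[\bar u_T(t)].
\]

Mei, Rachev and Wang \cite{MRW} treat the cooperative counterpart of this problem, in which one planner also controls the conditional means. Under stabilizability and positive definiteness, they prove the \emph{strong turnpike property} (STP): at time $t$, the optimal pair is within a multiple of $e^{-\beta(T-t)}$ of a pair that does not depend on $T$. Their hypotheses on the coefficients are finitely many matrix inequalities. They close by proposing the same question for equilibria of linear-quadratic (LQ) two-player games with mean-field interactions. This paper asks which LQ games with regime switching have a turnpike, and whether one can tell from the coefficients.

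Stochastic LQ turnpike theory begins with \cite{SWY}. It was extended to mean-field control in \cite{SY24}, to regime switching in \cite{MWY}, and to Brownian common noise in \cite{BJ}. Sufficient conditions are known for zero-sum games, without switching \cite{SY25} and with it \cite{LWZ}. For the long-time behavior of mean-field games, see \cite{CLLP} and, with common noise, \cite{CN}. Nonsymmetric Riccati equations enter LQ mean-field games in \cite{BSYY}. Linear forward-backward stochastic differential equations (FBSDEs) are solvable under monotonicity \cite{PW}, and Yong \cite{Yong} found determinant criteria for a subclass with constant coefficients.

Under (A1), we prove three results.

\medskip
$\bullet$ {\bf Characterization} (Theorem \ref{thm:char}). The STP, in the sense of Definition \ref{def:stp}, holds if and only if the system for the conditional means is well posed with a uniform bound along some unbounded set of horizons. Equivalently, its Riccati solution converges to a limit that stabilizes both the forward and the adjoint flow.

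\medskip
$\bullet$ {\bf Universality} (Theorem \ref{thm:univ}). Consider the games in $\R^3$ given by
\begin{equation}\label{model}
\begin{gathered}
dX=(u-X)dt+\sigma\,dW,\\
J_T=\E\Big[\int_0^T\big(|u|^2+3|X-m|^2\big)dt+\big|X(T)-\Gamma(\alpha(T))m(T)\big|^2\Big].
\end{gathered}
\end{equation}
Here the dynamics are stable and fully actuated, and the regime affects only the terminal target. For a suitable chain and $\Gamma$, the initial equilibrium action, as a function of $T$, reproduces any given component of a global solution of a polynomial differential equation.

\medskip
$\bullet$ {\bf Undecidability} (Theorem \ref{thm:main}). There is a fixed chain for which no algorithm decides from a rational $\Gamma$ whether \eqref{model} has the STP. This is so even if every horizon is known to have a unique equilibrium. Nor can an algorithm decide whether an equilibrium exists for $T=1$.

\medskip
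Rank conditions, matrix inequalities and the solvability of algebraic Riccati equations are all decidable, by Tarski's theorem. Hence no criterion built from them is necessary and sufficient for the turnpike property, or for existence, in a class of games containing \eqref{model}. Corollaries \ref{cor:two} and \ref{cor:brown} transfer undecidability to two-player games and to Brownian linear FBSDEs.

Undecidability is known for nonlinear polynomial differential equations \cite{Adler,DL,GBC} and for boundedness under arbitrary switching \cite{BT}. Lemma \ref{lem:dioph} is a variant of the former results with an exact blow-up time. It uses Richardson's method \cite{Rich}; see also \cite{Lacz}. The new step is to realize such equations exactly within a \emph{linear} equilibrium system. Programming a quadratic nonlinearity through an orthogonal group is similar in spirit to Tao's embedding into the Euler equations \cite{Tao}. In the characterization, the passage from uniform bounds to exponential decay follows ideas of \cite{Datko,GSS}. The fact that random data on one horizon constrain all shorter horizons has a Brownian precedent in \cite{Yong}.

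Section \ref{sec:eq} reduces the game to an FBSDE, and Section \ref{sec:stp} characterizes the STP. Section \ref{sec:ric} constructs the embedding. The undecidability results are in Section \ref{sec:und}, and Section \ref{sec:con} records their limits.

\section{Equilibria for Problem (MF-G)$_T$}\label{sec:eq}

We write $|\cdot|$ for the Euclidean norm of a vector, a matrix, or a family of matrices indexed by $\cM$. The norms of $L^2(\Omega)$ and $L^2(\Omega\times[0,T])$ are $\|\cdot\|$ and $\|\cdot\|_T$. Positive constants $K,c$ may change from line to line. They do not depend on time, the horizon, or $x,b,q$.

\subsection{Orthogonal Decomposition}

Set
\[
A_1=A,\quad A_2=A+\bar A,\quad N=(B+\bar B)R^{-1}B^\top,\quad Q_2=Q+\bar Q,\quad G_2=G+\bar G.
\]
The \emph{mean system} is
\begin{equation}\label{mean}
\begin{cases}
dm=(A_2m-Ny+b)dt,& m(0)=x,\\
dy=-(A_1^\top y+Q_2m+q)dt+dM,& y(T)=G_2(\alpha(T))m(T).
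\end{cases}
\end{equation}
A solution is an $\FF^\alpha$-adapted c\`adl\`ag pair with $\E\sup_{t\le T}(|m|^2+|y|^2)<\infty$ for which $M$ is a square-integrable martingale. In terms of the remaining time $\tau$, the associated Riccati equation is
\begin{equation}\label{ric}
\dot P=\Lambda[P]+A_1^\top P+PA_2+Q_2-PNP,\qquad P(0)=G_2.
\end{equation}
Let $P_1$ be its solution when all barred coefficients are zero. This is the classical Riccati equation of jump linear control, so $P_1$ exists on $[0,\infty)$; see \cite{CFT}. Inside stochastic equations, $P$ and $P_1$ are evaluated at $(T-t,\alpha(t))$.

The following reduction uses the decomposition of \cite{MWeiY,MRW}.

\begin{proposition}\label{prop:red}
Equilibria of Problem {\rm(MF-G)}$_T$ correspond bijectively to solutions of \eqref{mean}, through
\[
\bar X_T=m+X_1,\qquad \bar u_T=-R^{-1}B^\top(y+P_1X_1).
\]
Here $dX_1=(A-BR^{-1}B^\top P_1)X_1dt+\sigma dW$ with $X_1(0)=0$, and $\E^\alpha_t[X_1(t)]=0$.
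\end{proposition}

\begin{proof}
For fixed $(m,v)$ the cost is strictly convex. Thus $u$ is optimal if and only if $Ru+B^\top Y=0$, where $Y$ is the unique solution of
\[
dY=-(A^\top Y+QX+\bar Qm+q)dt+d\widetilde M,\qquad Y(T)=GX(T)+\bar Gm(T),
\]
with $\widetilde M$ an $\FF$-martingale. By independence, $\E^\alpha_t$ agrees with conditioning on the whole chain when applied to $\mathcal F_t$-measurable variables. It maps $\FF$-martingales to $\FF^\alpha$-martingales, and these are again $\FF$-martingales.

At an equilibrium, therefore, $(m,y)=\E^\alpha_t[(X,Y)]$ solves \eqref{mean}. The remainder $(X_1,Y_1)=(X-m,Y-y)$ solves
\[
dX_1=(AX_1-BR^{-1}B^\top Y_1)dt+\sigma dW,\qquad dY_1=-(A^\top Y_1+QX_1)dt+dM_1,
\]
with $X_1(0)=0$ and $Y_1(T)=GX_1(T)$. By It\^o's formula, $Y_1-P_1X_1$ solves a homogeneous linear backward equation with terminal value zero, so it vanishes.

Conversely, the process $X_1$ in the statement has conditional mean zero. Adding $(X_1,P_1X_1)$ to a solution of \eqref{mean} gives both optimality and consistency.
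\end{proof}

\subsection{Riccati Representation}

Where $P$ exists, let $\Phi_T(t,s)$ and $\Psi_T(t,s)$ be the fundamental matrices of
\[
\partial_t\Phi_T=(A_2-NP)\Phi_T,\qquad \partial_t\Psi_T=(A_1-N^\top P^\top)\Psi_T,
\]
equal to $I$ at $t=s$.

\begin{lemma}\label{lem:rep}
Suppose that $P$ exists on $[0,T-t_0]$. Every solution of \eqref{mean} satisfies $y=Pm+\eta_T$ on $[t_0,T]$, where
\begin{equation}\label{eta}
\eta_T(t)=\E^\alpha_t\int_t^T\Psi_T(s,t)^\top(Pb+q)(s)\,ds.
\end{equation}
If $t_0=0$, then \eqref{mean} has exactly one solution, and
\begin{equation}\label{mrep}
m(t)=\Phi_T(t,0)x+\int_0^t\Phi_T(t,s)(b-N\eta_T)(s)\,ds.
\end{equation}
\end{lemma}

\begin{proof}
By It\^o's formula and \eqref{ric}, the substitution $\eta=y-Pm$ turns \eqref{mean} into
\[
d\eta=-\big[(A_1^\top-PN)\eta+Pb+q\big]dt+dM',\qquad \dot m=(A_2-NP)m-N\eta+b,
\]
with $\eta(T)=0$. These linear equations can be solved in turn, which gives the formulas.
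\end{proof}

The \emph{transpose} of \eqref{mean} is obtained by replacing $(A_1,A_2,N,Q_2,G_2)$ with $(A_2,A_1,N^\top,Q_2^\top,G_2^\top)$. Its Riccati solution is $P^\top$, and the roles of $\Phi_T$ and $\Psi_T$ are exchanged.

\section{Strong Turnpike Property}\label{sec:stp}

The process $X_1$ does not involve the interaction between agents. We therefore define the STP through the mean system, with the weights used in \cite{MRW}.

\begin{definition}\label{def:stp}
The game has the \emph{STP} if there are $T_0,K,\beta>0$ with the following property. For all $x,b,q$ and $T\ge T_0$, system \eqref{mean} has a unique solution $(m_T,y_T)$. Moreover, there is a pair $(m_\infty,y_\infty)$, independent of $T$, such that for $0\le t\le T$,
\[
\|(m_\infty,y_\infty)(t)\|^2\le Kh(t),\qquad
\|(m_T,y_T)(t)-(m_\infty,y_\infty)(t)\|^2\le Ke^{-\beta(T-t)}h(t),
\]
where $h(t)=e^{-\beta t}|x|^2+\int_0^\infty e^{-\beta|t-s|}\xi(s)ds$.
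\end{definition}

A map $F:\cM\to\R^{n\times n}$ is \emph{stable} if the solutions of $\dot z=F(\alpha)z$ decay exponentially in mean square from every initial regime. This holds if and only if $\Lambda[\Sigma]+F^\top\Sigma+\Sigma F<0$ for some positive definite $\Sigma(\cdot)$; see \cite{CFT}. A zero $P_\infty$ of the right side of \eqref{ric} is \emph{doubly stabilizing} if both $A_2-NP_\infty$ and $A_1-N^\top P_\infty^\top$ are stable.

\begin{theorem}\label{thm:char}
Under {\rm(A1)}, the following are equivalent.

{\rm(i)} The game has the STP.

{\rm(ii)} There are $K$ and an unbounded set of horizons $T$ for which \eqref{mean}, with $x=0$ and any $b,q$, has a unique solution, and
\begin{equation}\label{apriori}
\|(m,y)\|_T\le K\|(b,q)\|_T.
\end{equation}

{\rm(iii)} There are $K$ and an unbounded set of horizons for which \eqref{apriori} holds for all solutions, with $x=0$, of \eqref{mean} and of its transpose.

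{\rm(iv)} The solution of \eqref{ric} exists on $[0,\infty)$ and converges to a doubly stabilizing $P_\infty$.

\noindent
In this case the equilibrium exists and is unique for every $T>0$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Extend $b,q$ by zero after $T$, and integrate $\|(m_T,y_T)(t)\|^2\le Kh(t)$.

\smallskip
(ii)$\Rightarrow$(iii). Let $(\tilde m,\tilde y)$ solve the transpose with data $(0,\tilde b,\tilde q)$. Let $(m,y)$ solve \eqref{mean} with $x=0$, $q=\tilde m$ and $b=\tilde y$. The expression $\lan y,\tilde m\ran-\lan m,\tilde y\ran$ vanishes at times $0$ and $T$. It\^o's formula gives
\[
\|(\tilde m,\tilde y)\|_T^2=\E\int_0^T\big(\lan m,\tilde q\ran+\lan y,\tilde b\ran\big)dt
\le K\|(\tilde m,\tilde y)\|_T\|(\tilde b,\tilde q)\|_T.
\]

\smallskip
(iii)$\Rightarrow$(iv). \emph{Step 1: $P$ is global and bounded.} Fix $\tau_0>0$ such that $P$ exists on $[0,\tau_0]$. Let $\tau\ge\tau_0$ be any time up to which $P$ exists. Choose a horizon $T>\tau$ from (iii) and put $t=T-\tau$. Fix $\jmath\in\cM$ and $a\in\R^n$. On $[t,T]$ define
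\[
\hat m(s)=\Phi_T(s,t)a,\qquad \hat y=P\hat m.
\]
We attach this homogeneous solution to a rare event. For $0<\epsilon<t$, let
\[
E=\{\alpha(t-\epsilon)\ne\jmath,\ \alpha(t)=\jmath\},\qquad \chi(s)=\PP(E\mid\mathcal F^\alpha_s).
\]
By (A1), $\PP(E)/\epsilon$ has a positive limit as $\epsilon\to0$. We have $\chi(s)\le K\epsilon$ for $s\le t-\epsilon$, and $\E\chi(s)^2\le\PP(E)$ for all $s$. Hence $\E\int_0^t\chi^2ds=o(\PP(E))$.

Put $\varphi(s)=(1-(s-t)/\tau_0)^+$ and
\[
(m,y)=\big(0,\ \chi P(\tau,\jmath)a\big)\ \text{ on }[0,t],\qquad
(m,y)=\mathbf 1_E\big(\hat m-\varphi a,\ \hat y\big)\ \text{ on }[t,T].
\]
The two definitions agree at $t$. This pair solves \eqref{mean} with $x=0$ and
\[
(b,q)=(Ny,-A_1^\top y)\ \text{ on }[0,t),\qquad
(b,q)=\mathbf 1_E(\varphi A_2a-\dot\varphi a,\ \varphi Q_2a)\ \text{ on }[t,T].
\]
Thus $\|(b,q)\|_T^2\le K|a|^2\PP(E)+o(\PP(E))$. Square \eqref{apriori}, divide by $\PP(E)$, and let $\epsilon\to0$. The Markov property yields
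\begin{equation}\label{local}
\E\Big[\int_t^T(|\hat m|^2+|\hat y|^2)ds\ \Big|\ \alpha(t)=\jmath\Big]\le K|a|^2.
\end{equation}
For $s\in[t,t+\tau_0]$, the backward equation gives
\[
P(\tau,\jmath)a=\E\Big[\hat y(s)+\int_t^s(A_1^\top\hat y+Q_2\hat m)dr\ \Big|\ \alpha(t)=\jmath\Big].
\]
Averaging over $s$ and using \eqref{local}, we obtain $|P(\tau)|\le K$, with $K$ independent of $\tau$. So $P$ cannot blow up and is bounded.

\emph{Step 2: both flows are uniformly stable.} Let $\E_\jmath$ denote expectation for the chain started at $\jmath$, and put $f(s)=\E_\jmath|\Phi_\tau(s,0)a|^2$. By time homogeneity, \eqref{local} holds for every remaining time $\tau\ge\tau_0$. For smaller remaining times it follows from the boundedness of $P$. The Markov property therefore gives $\int_s^\tau f\le Kf(s)$ for all $0\le s\le\tau$. Also $|f'|\le Kf$.

These two bounds show that $g(s)=f(\tau)+\int_s^\tau f$ satisfies $cf\le g\le Kf$; consider $\tau-s\le1$ and $\tau-s>1$ separately. Since $g'=-f$, both functions decay exponentially. The same argument applies to the transpose. Hence, for some $\delta>0$,
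\begin{equation}\label{flows}
\E^\alpha_s\big[|\Phi_T(t,s)|^2+|\Psi_T(t,s)|^2\big]\le Ke^{-2\delta(t-s)},\qquad 0\le s\le t\le T.
\end{equation}

\emph{Step 3: $P$ converges.} For $r>0$, the difference $\Delta(\tau)=P(\tau+r)-P(\tau)$ satisfies
\[
\dot\Delta=\Lambda[\Delta]+(A_1^\top-P(\tau)N)\Delta+\Delta(A_2-NP(\tau+r)).
\]
It\^o's formula gives
\begin{equation}\label{delta}
\Delta(\tau,\jmath)=\E_\jmath\big[\Psi_\tau(\tau,0)^\top\Delta(0,\alpha(\tau))\Phi_{\tau+r}(\tau,0)\big].
\end{equation}
By \eqref{flows}, $|\Delta(\tau)|\le Ke^{-2\delta\tau}$ uniformly in $r$. Thus $P$ has a limit $P_\infty$, necessarily a zero of the vector field, and
\begin{equation}\label{conv}
|P(\tau)-P_\infty|\le Ke^{-2\delta\tau}.
\end{equation}
Letting $T\to\infty$ in \eqref{flows} shows that $P_\infty$ is doubly stabilizing.

\smallskip
(iv)$\Rightarrow$(i). Lemma \ref{lem:rep} gives unique solvability for every $T$. The two strict Lyapunov inequalities for $P_\infty$ hold uniformly with $P(\tau)$ in its place once $\tau$ is large. As $P$ is bounded, \eqref{flows} follows, and then Step 3 gives \eqref{conv}.

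For $T=\infty$, define $\Phi_\infty,\Psi_\infty,\eta_\infty,m_\infty$ by putting $P=P_\infty$ in Lemma \ref{lem:rep}, and let $y_\infty=P_\infty m_\infty+\eta_\infty$. Set $\beta=\delta/4$ and
\[
\omega(t)=e^{-\beta t}|x|+\int_0^\infty e^{-\beta|t-s|}\sqrt{\xi(s)}\,ds.
\]
Then $\omega(s)\le e^{\beta|t-s|}\omega(t)$ and $\omega^2\le Kh$. By \eqref{eta}, \eqref{mrep}, \eqref{flows} and the conditional Cauchy--Schwarz inequality,
\[
\|\eta_T(t)\|+\|m_T(t)\|\le K\omega(t),\qquad T\le\infty.
\]
The difference $\eta_T-\eta_\infty$ solves the equation for $\eta_T$, with source $(P-P_\infty)(b-N\eta_\infty)$ and terminal value $-\eta_\infty(T)$. Therefore
\begin{align*}
\|(\eta_T-\eta_\infty)(t)\|
&\le Ke^{-\delta(T-t)}\omega(T)+K\int_t^Te^{-\delta(s-t)-2\delta(T-s)}\big(\sqrt{\xi}+\omega\big)(s)ds\\
&\le Ke^{-\beta(T-t)}\omega(t).
\end{align*}
The difference $m_T-m_\infty$ starts at zero, has fundamental matrix $\Phi_T$, and has source
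\[
-N(P-P_\infty)m_\infty-N(\eta_T-\eta_\infty).
\]
At any time $s\le t$, this source has norm at most $Ke^{-\beta(T-s)}\omega(s)\le Ke^{-\beta(T-t)}\omega(t)$. By \eqref{flows}, the last bound also holds for $\|(m_T-m_\infty)(t)\|$, and hence for $\|(y_T-y_\infty)(t)\|$. This proves (i).
\end{proof}

We call $(A,B)$ \emph{stabilizable} if $A+B\Theta$ is stable for some $\Theta(\cdot)$. Condition (iii) is easy to verify for monotone games.

\begin{corollary}\label{cor:mono}
Assume {\rm(A1)}. Suppose that $\bar A=0$, $\bar B=0$, $(A,B)$ is stabilizable, $Q_2+Q_2^\top>0$ and $G_2+G_2^\top\ge0$. Then the STP holds.
\end{corollary}

\begin{proof}
For a solution with $x=0$, put $a=\|m\|_T+\|B^\top y\|_T$ and $f=\|(b,q)\|_T$. It\^o's formula for $\lan m,y\ran$ gives $a^2\le Kf\|(m,y)\|_T$. The forward equation gives
\[
\|m(T)\|^2=2\E\int_0^T\lan m,\dot m\ran dt\le K(a+f)^2.
\]
In the backward equation write $A^\top y=(A+B\Theta)^\top y-\Theta^\top B^\top y$, with $A+B\Theta$ stable. Variation of constants and Young's inequality give $\|y\|_T\le K(a+f)$. Hence $a\le Kf$, which proves \eqref{apriori}. The transpose satisfies the same hypotheses.
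\end{proof}

\begin{remark}
Suppose that $Q>0$ and $(A,B)$ is stabilizable. Corollary \ref{cor:mono} with zero barred coefficients gives \eqref{flows} and \eqref{conv} for $P_1$. Variation of constants then bounds the $L^2$ distance from $X_1(t)$ to its limit by $Ke^{-\beta(T-t)}|\sigma|$. So the STP implies the corresponding estimate for the whole equilibrium pair:
\[
\|(\bar X_T,\bar u_T)(t)-(\bar X_\infty,\bar u_\infty)(t)\|^2\le Ke^{-\beta(T-t)}\big(h(t)+|\sigma|^2\big).
\]
\end{remark}

Recall that a set is \emph{recursively enumerable} if some algorithm halts exactly on its elements.

\begin{corollary}\label{cor:re}
The games that have rational matrices and rates, satisfy {\rm(A1)} and have the STP form a recursively enumerable set.
\end{corollary}

\begin{proof}
Consider open balls in $(\R^{n\times n})^{m_0}$ with rational center and radius. Call such a ball \emph{good} if there are a doubly stabilizing $P_\infty$ and a positive definite quadratic form $V$ with two properties. First, $V(P-P_\infty)<1$ on the ball. Second, the derivative of $V(P-P_\infty)$ along \eqref{ric} is negative wherever $0<V(P-P_\infty)\le1$. Goodness is a first-order statement over the reals, so it is decidable by Tarski's theorem.

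A Riccati trajectory that enters a good ball converges to $P_\infty$. Conversely, the linearization at a doubly stabilizing $P_\infty$ is exponentially stable, by the representation \eqref{delta} with the limiting flows. Hence $P_\infty$ lies in a good ball.

Thus (iv) holds if and only if, for some integer $\tau$, the solution exists on $[0,\tau]$ and $P(\tau)$ lies in a good ball. For a polynomial initial value problem with rational data, the maximal interval is recursively enumerable and the solution is computable on it \cite{GZB}. A search over all $\tau$ and all balls therefore halts exactly when (iv) holds.
\end{proof}

\section{Asymptotic Behavior of the Riccati Equation}\label{sec:ric}

We now specialize to \eqref{model}. Up to terms independent of the agent's control, this is \eqref{state}--\eqref{cost} with $n=3$ and
\[
A=-I,\quad B=R=G=I,\quad Q=3I,\quad \bar Q=-3I,\quad\bar G=-\Gamma,\quad \bar A=\bar B=0,\quad b=q=0.
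\]
Here $P_1\equiv I$, so $X_1$ does not depend on $T$, and $\bar u_T=-y-X_1$. With $G_2=I-\Gamma$, the mean system and the Riccati equation are
\begin{gather}
\dot m=-m-y,\qquad dy=y\,dt+dM,\qquad m(0)=x,\quad y(T)=G_2m(T),\label{mean3}\\
\dot P=\Lambda[P]-2P-P^2,\qquad P(0)=G_2.\label{ric3}
\end{gather}
The stationary point $P_\infty=0$ is doubly stabilizing for every chain.

\subsection{Embedding Polynomial Differential Equations}

A map $\cB:\R^d\to\R^d$ is called \emph{quadratic} if its components are quadratic forms.

\begin{proposition}\label{prop:emb}
Let $\cB$ be quadratic, $\rho>0$ and $\gamma=2+\rho$. There are a generator satisfying {\rm(A1)} with $|\lambda_{\imath\imath}|<\rho$, a number $\varepsilon>0$, regimes $\imath_1,\dots,\imath_d$, and a polynomial map $z^0\mapsto G_2$ with the following property. If
\begin{equation}\label{z}
\dot z=-\gamma z+\cB(z),\qquad z(0)=z^0
\end{equation}
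has a solution on $[0,\tau_*)$, where $\tau_*\le\infty$, then so does \eqref{ric3}. On this interval,
\begin{gather}
z_\mu(\tau)=\varepsilon P(\tau,\imath_\mu)_{12},\qquad 1\le\mu\le d,\label{read}\\
\sum_{\jmath\in\cM}|P(\tau,\jmath)a|^2=\tfrac13|P(\tau)|^2|a|^2,\qquad a\in\R^3.\label{iso}
\end{gather}
If $\tau_*=\infty$ and $z(\tau)\to0$, then $P(\tau)\to0$. If $\rho$ and $\cB$ are rational, so are the generator and the coefficients of $z^0\mapsto G_2$.
\end{proposition}

The square of a strictly upper triangular $3\times3$ matrix multiplies two entries and stores the product in the corner. We choose the switching rates so that they carry these products back to the other two positions.

\begin{proof}
\emph{Step 1: a second-order form of \eqref{z}.} Put $D=\frac d{d\tau}+\gamma$. Let $\zeta_1,\dots,\zeta_L$ be the monomials of degrees one and two in $z$, with $\zeta_\mu=z_\mu$ for $\mu\le d$. Put $\zeta_0=0$.

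Along \eqref{z}, the operator $D$ sends linear forms to quadratic forms. It sends forms of degree $j\ge2$ to sums of forms of degrees $j$ and $j+1$. Thus $D^2\zeta_r$ contains only monomials of degrees two, three and four. Each is a product of two of the $\zeta_\mu$. So there are constants, depending only on $\cB$ and $\gamma$, such that
\[
D^2\zeta_r=\sum_{\mu,\nu=1}^Lc_{r\mu\nu}\zeta_\mu\zeta_\nu,\qquad 1\le r\le L.
\]
Let $\mathcal K=\{0,\dots,L\}^2$. For $(\mu,\nu)\in\mathcal K$, define $w_{\mu\nu}$ by
\begin{equation}\label{w}
Dw_{\mu\nu}=-\zeta_\mu\zeta_\nu,
\end{equation}
with $w_{r0}(0)=(D\zeta_r)(0)$ for $r\ge1$ and all other initial values zero. Then, for $r\ge1$,
\begin{equation}\label{zeta}
D\zeta_r=w_{r0}-\sum_{\mu,\nu=1}^Lc_{r\mu\nu}w_{\mu\nu}=:\sum_{l\in\mathcal K}a_{rl}w_l.
\end{equation}
Indeed, the difference of the two sides vanishes at zero and is annihilated by $D$. With $a_{0l}=0$, the identity $D\zeta_r=\sum_la_{rl}w_l$ also holds for $r=0$.

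\emph{Step 2: averaging identities.} Let $\mathcal O$ be the group of the $48$ signed permutation matrices of $\R^3$, and let $E_{ij}=e_ie_j^\top$. For every strictly upper triangular $Z$,
\begin{equation}\label{avg}
\begin{gathered}
\sum_{H\in\mathcal O}HZH^\top=0,\qquad
\sum_{H\in\mathcal O}H_{11}H_{23}\,HZH^\top=8Z_{13}E_{12},\\
\sum_{H\in\mathcal O}H_{21}H_{33}\,HZH^\top=8Z_{13}E_{23}.
\end{gathered}
\end{equation}
The first identity follows by summing over signs. In the second, the contributing matrices satisfy $He_1=s_1e_1$, $He_2=s_2e_3$ and $He_3=s_3e_2$, with $s_j=\pm1$. The summand is
\[
s_1s_3\big(s_1s_2Z_{12}E_{13}+s_2s_3Z_{23}E_{32}+s_1s_3Z_{13}E_{12}\big),
\]
and only its last term survives summation. The third identity follows in the same way, with $He_1=s_1e_2$, $He_2=s_2e_1$ and $He_3=s_3e_3$.

\emph{Step 3: the chain.} Take $\cM=\mathcal K\times\mathcal O$. Choose a rational $\theta>0$ with $\theta|a_{rl}|\le\frac12$ for all $r,l$. For $\imath=((\mu,\nu),O)$ and $\jmath=(l,OH)$, define
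\[
p_{\imath\jmath}=\frac1{m_0}\big(1+\theta a_{\mu l}H_{11}H_{23}+\theta a_{\nu l}H_{21}H_{33}\big).
\]
At most one of $H_{11},H_{21}$ is nonzero, so $p_{\imath\jmath}>0$. Both $H_{11}H_{23}$ and $H_{21}H_{33}$ sum to zero over $\mathcal O$, so $(p_{\imath\jmath})$ is a stochastic matrix. Put
\[
\lambda_{\imath\jmath}=\rho\,(p_{\imath\jmath}-\mathbf 1_{\imath=\jmath}),\qquad \varepsilon=8\rho\theta/m_0.
\]
Equation \eqref{ric3} then becomes
\begin{equation}\label{ricD}
DP(\imath)=\rho\sum_\jmath p_{\imath\jmath}P(\jmath)-P(\imath)^2.
\end{equation}

\emph{Step 4: the solution.} For $\imath=((\mu,\nu),O)$, set
\[
P(\imath)=OZ_{\mu\nu}O^\top,\qquad
Z_{\mu\nu}=\begin{pmatrix}0&\varepsilon^{-1}\zeta_\mu&\varepsilon^{-2}w_{\mu\nu}\\0&0&\varepsilon^{-1}\zeta_\nu\\0&0&0\end{pmatrix}.
\]
By \eqref{avg} and \eqref{zeta},
\begin{align*}
\rho\sum_\jmath p_{\imath\jmath}P(\jmath)
&=\varepsilon^{-1}O\sum_l w_l(a_{\mu l}E_{12}+a_{\nu l}E_{23})O^\top\\
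&=\varepsilon^{-1}O\big(D\zeta_\mu\,E_{12}+D\zeta_\nu\,E_{23}\big)O^\top.
\end{align*}
By \eqref{w}, $-P(\imath)^2=\varepsilon^{-2}(Dw_{\mu\nu})OE_{13}O^\top$. These two expressions add up to $DP(\imath)$, which proves \eqref{ricD}.

Define $G_2=P(0)$. It is polynomial in $z^0$, and the construction preserves rationality. Formula \eqref{read} holds with $\imath_\mu=((\mu,0),I)$. Formula \eqref{iso} follows from
\[
\sum_{O\in\mathcal O}O^\top aa^\top O=16|a|^2I,\qquad |P|^2=48\sum_{l\in\mathcal K}|Z_l|^2.
\]
Finally, if $z\to0$, then $\zeta\to0$, and $w\to0$ by \eqref{w}. Hence $P\to0$.
\end{proof}

We also use a classical reduction to quadratic systems; see \cite{CPSW}. Suppose that $\phi$ solves a polynomial system of degree at most $e\ge1$. Let $\psi$ list all monomials in $\phi$ whose exponents are each at most $e$, including the constant $1$. Every monomial occurring in $\psi'$ has exponents at most $2e$, so it is a product of two entries of $\psi$. Therefore
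\begin{equation}\label{quad}
\psi'=\cB(\psi)
\end{equation}
for a quadratic $\cB$, which is rational if the original system is.

\begin{theorem}\label{thm:univ}
Let $\phi$ solve a polynomial differential equation on $[0,\infty)$. There are a chain satisfying {\rm(A1)}, a map $\Gamma$, and an initial state and regime with the following property. For every $T>0$, the game \eqref{model} has a unique equilibrium, and its right-continuous control satisfies $\lan\bar u_T(0),e_1\ran=\phi_1(T)$.
\end{theorem}

\begin{proof}
Pass to \eqref{quad}, with $\psi_1=\phi_1$ and $\psi_2=1$. Then $\psi$ solves \eqref{z} for the quadratic map $\cB(\psi)+\gamma\psi_2\psi$. Apply Proposition \ref{prop:emb} and Lemma \ref{lem:rep}. For $\alpha(0)=\imath_1$ and $x=-\varepsilon e_2$, we have $\bar u_T(0)=\varepsilon P(T,\imath_1)e_2$. Now use \eqref{read}.
\end{proof}

For example, the initial action can follow a coordinate of a Lorenz trajectory as the horizon grows.

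\subsection{A Differential Equation That Searches for Integer Roots}

We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}. For every recursively enumerable $\cE\subset\mathbb N$, there is an integer polynomial $\mathsf p$ such that $k\in\cE$ if and only if $\mathsf p(k,\mathbf n)=0$ for some $\mathbf n\in\mathbb Z^\ell$.

\begin{lemma}\label{lem:dioph}
Let $\cE\subset\mathbb N$ be recursively enumerable. There are a quadratic map $\cB$ and a polynomial map $k\mapsto\psi^0(k)$, both with rational coefficients, such that the solution of \eqref{quad} with $\psi(0)=\psi^0(k)$ behaves as follows.

{\rm(i)} If $k\in\cE$, it exists on $[0,\infty)$.

{\rm(ii)} If $k\in\mathbb N\setminus\cE$, it exists on $[0,1)$ and $|\psi(s)|\ge\frac12(1-s)^{-2}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a test over the reals.} For $\vartheta=(\vartheta_0,\dots,\vartheta_\ell)$, let
\[
\mathsf q(k,\vartheta)=\vartheta_0^{\deg\mathsf p}\,\mathsf p(k,\vartheta_1/\vartheta_0,\dots,\vartheta_\ell/\vartheta_0).
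\]
This is a polynomial. For a large integer $C$, the polynomial $S=C(1+k^2+|\vartheta|^2)^C$ bounds every $|\partial_{\vartheta_j}\mathsf q(k,\vartheta')|$ whenever $\max_i|\vartheta'_i-\vartheta_i|\le2$. Define
\[
F(k,\vartheta)=(\vartheta_0-3)^2+(\ell+2)\Big(\mathsf q^2+4S^2\sum_{j=0}^\ell\sin^2\vartheta_j\Big).
\]
If $\mathsf p(k,\mathbf n)=0$, then $F(k,\pi(1,\mathbf n))=(\pi-3)^2<\frac12$.

If $k\notin\cE$, we claim that $F\ge1$ everywhere. We may assume $|\vartheta_0-3|<1$. A nearest point $\vartheta^*\in\pi\mathbb Z^{\ell+1}$ then has $\vartheta^*_0=\pi$, so $|\mathsf q(k,\vartheta^*)|\ge1$. Since $|\vartheta_j-\vartheta_j^*|\le2|\sin\vartheta_j|$,
\[
1\le|\mathsf q(k,\vartheta)|+2S\sum_{j=0}^\ell|\sin\vartheta_j|.
\]
The Cauchy--Schwarz inequality proves the claim.

\emph{Step 2: a recurrent search.} Take distinct primes $p_0,\dots,p_{\ell+1}$. For $r\ge0$, put $c_j(r)=\cos(\sqrt{p_j}\,r)$ and
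\[
\vartheta_j(r)=\frac{(1-e^{-r})c_j(r)}{c_{\ell+1}(r)^2+e^{-r}}\quad(0\le j\le\ell),\qquad
w(r)=\tfrac18\exp\big(r[1-2F(k,\vartheta(r))]\big).
\]
The frequencies are rationally independent. By the Kronecker--Weyl theorem, $c(r)$ spends infinite time in each nonempty open subset of $(-1,1)^{\ell+2}$. Every point of $\R^{\ell+1}$ has the form $(c_j/c_{\ell+1}^2)_{j\le\ell}$ for some $c$ in this cube with $c_{\ell+1}\ne0$. Hence $\vartheta(r)$ spends infinite time in each nonempty open set. Step 1 gives
\begin{equation}\label{alt}
\int_0^\infty w\,dr=\infty\quad(k\in\cE),\qquad
0<w(r)\le\frac{e^{-r}}8\le\frac1{4(1+r)^2}\quad(k\notin\cE).
\end{equation}
Let $\phi$ be the list of functions
\[
k,\quad r,\quad e^{-r},\quad c_j,\quad c_j',\quad(c_{\ell+1}^2+e^{-r})^{-1},\quad\sin\vartheta_j,\quad\cos\vartheta_j,\quad w.
\]
Since $c_j''=-p_jc_j$, differentiation gives $\phi'=\mathsf f(\phi)$ for a rational polynomial map $\mathsf f$ independent of $k$. The respective initial values are $k,0,1,1,0,\frac12,0,1,\frac18$.

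\emph{Step 3: a change of time.} Let $s(r)$ be the maximal solution of
\[
s'=(1-s)^2+w(r),\qquad s(0)=0.
\]
It is strictly increasing. If $k\in\cE$, its range is $[0,\infty)$: either it blows up, or $s(r)\ge\int_0^rw\to\infty$. If $k\notin\cE$, comparison using \eqref{alt} gives
\[
\frac1{2(1+r)}\le1-s(r)\le\frac1{1+r}.
\]
The range is then exactly $[0,1)$, and $w\le(1-s)^2$.

Use $s$ as the independent variable and put $g=((1-s)^2+w)^{-1}$. With $\mathsf f_w$ the last component of $\mathsf f$,
\[
\frac{d\phi}{ds}=g\,\mathsf f(\phi),\qquad
\frac{dg}{ds}=g^2\big(2(1-s)-g\,\mathsf f_w(\phi)\big),\qquad g(0)=\tfrac89.
\]
So $(\phi,s,g)$ solves a rational polynomial system on the range of $s$. If $k\notin\cE$, then $g\ge\frac12(1-s)^{-2}$. The reduction to \eqref{quad} finishes the proof.
\end{proof}

\section{Undecidability of the Turnpike Property}\label{sec:und}

\subsection{Mean-Field Games}

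For \eqref{model}, the candidate turnpike is $\bar X_\infty=e^{-t}x+X_1$, $\bar u_\infty=-X_1$. It does not depend on $\Gamma$ or on the chain.

\begin{theorem}\label{thm:main}
Let $\cE\subset\mathbb N$ be recursively enumerable, and let $\rho>0$ be rational. There is a chain satisfying {\rm(A1)}, with rational rates and $|\lambda_{\imath\imath}|<\rho$, and there are maps $\Gamma_k,\Gamma_k':\cM\to\mathbb Q^{3\times3}$, polynomial in $k\in\mathbb N$, such that the following hold for every $\sigma$ and every initial regime. The constants may depend on $k$.

{\rm(i)} For every $k$, $T$ and $x$, the game \eqref{model} with $\Gamma=\Gamma_k$ has a unique equilibrium. If $k\in\cE$, the game has the STP, and
\begin{equation}\label{yes}
\|(\bar X_T,\bar u_T)(t)-(\bar X_\infty,\bar u_\infty)(t)\|^2\le Ke^{-\beta(T-t)}|x|^2,\qquad0\le t\le T.
\end{equation}
If $k\notin\cE$, then for all $T\ge1$,
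\begin{equation}\label{no}
\sup_{t\le1}\E|\bar X_T(t)|^2\ge ce^{2T}|x|^2,\qquad \E\int_0^1|\bar u_T|^2dt\ge ce^{2T}|x|^2.
\end{equation}

{\rm(ii)} Let $\Gamma=\Gamma'_k$. If $k\in\cE$, the game has the STP and a unique equilibrium for every $T$ and $x$. If $k\notin\cE$, it has no equilibrium for any $T\ge\frac12$ and any $x\ne0$.
\end{theorem}

Blow-up of a Riccati solution does not by itself exclude equilibria, since the state might avoid the singular directions. Under \eqref{iso}, the possibility of a switch prevents this.

\begin{lemma}\label{lem:large}
Suppose that the solution of \eqref{ric3} satisfies \eqref{iso}.

{\rm(a)} Suppose that $P$ exists on a bounded interval $[0,\tau_*)$ and $|P(\tau)|\ge c(\tau_*-\tau)^{-2}$. Then \eqref{mean3} has no solution for $T\ge\tau_*$ and $x\ne0$.

{\rm(b)} If $P$ exists on $[0,\infty)$ and $|P(\tau)|\ge ce^{2\tau}$, then \eqref{no} holds.
\end{lemma}

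\begin{proof}
Let $(m,y)$ solve \eqref{mean3}, and suppose that $P$ exists on $[0,T-t_0)$. By Lemma \ref{lem:rep}, $y=Pm$ on $(t_0,T]$. A switch to $\jmath$ therefore moves $y$ to $P(T-t,\jmath)m(t)$. For $t_0<t_1\le T$, It\^o's formula and compensation of the jumps give
\[
\E|y(t_1)|^2\ge\E\int_{t_0}^{t_1}\Big(2|y|^2+\sum_{\jmath\ne\alpha(t)}\lambda_{\alpha(t)\jmath}|P(T-t,\jmath)m-y|^2\Big)dt.
\]
All the rates are positive, so \eqref{iso} yields
\begin{equation}\label{key}
\E\int_{t_0}^{t_1}|P(T-t)|^2|m(t)|^2dt\le K\,\E|y(t_1)|^2.
\end{equation}
Note also that $e^{-t}y(t)$ is a martingale. In particular, $\|y(t)\|$ is nondecreasing.

(a) Take $t_0=T-\tau_*$. By \eqref{key}, almost surely
\[
\int_{t_0}^T(t-t_0)^{-4}|m(t)|^2dt<\infty.
\]
The path $m$ has right derivative $-m(t_0)-y(t_0)$ at $t_0$. Finiteness of the integral forces both $m(t_0)$ and this derivative to vanish. So $y(t_0)=0$, and the martingale property gives $y=0$ on $[0,t_0]$. Consequently $x=e^{t_0}m(t_0)=0$.

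(b) Let $x\ne0$ and $\kappa=\|y(\frac12)\|$. For $t\le\frac12$ we have $\|m(t)-e^{-t}x\|\le t\kappa$. Hence
\[
\|m(t)\|\ge\frac{|x|}4\quad\text{for }t\le t_*:=\min\Big\{\frac12,\frac{|x|}{4\kappa}\Big\}.
\]
Inequality \eqref{key} on $[0,\frac12]$ gives $e^{4T}t_*|x|^2\le K\kappa^2$. For either value of the minimum, this implies $\kappa^2\ge ce^{2T}|x|^2$. Moreover,
\[
\E\int_0^1|y|^2dt\ge\tfrac12\kappa^2,\qquad
\E^\alpha_{1/2}[m(1)]=e^{-1/2}m(\tfrac12)-\sinh(\tfrac12)\,y(\tfrac12).
\]
The second identity gives $\|m(1)\|+\|m(\frac12)\|\ge c\kappa$. Since $m$ and $-y$ are the conditional means of $\bar X_T$ and $\bar u_T$, we obtain \eqref{no}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\cB$ and $\psi$ from Lemma \ref{lem:dioph}, and the chain from Proposition \ref{prop:emb}. For $j=1,2$, the function
\[
z^{(j)}(\tau)=j\gamma e^{-\gamma\tau}\psi\big(j(1-e^{-\gamma\tau})\big)
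\]
solves \eqref{z} with $z^0=j\gamma\psi^0(k)$, because $\cB$ is homogeneous of degree two. Let $I-\Gamma_k$ and $I-\Gamma'_k$ be the matrices $G_2$ assigned to these two initial values.

If $k\in\cE$, then $\psi$ is bounded on $[0,2]$, so both $z^{(j)}$ are global and tend to zero. In both games $P\to0$, which is doubly stabilizing. Theorem \ref{thm:char} and its proof give uniqueness, the STP and \eqref{yes}.

Now let $k\notin\cE$. The function $z^{(1)}$ is still global, so the first game has a unique equilibrium for every $T$. Moreover, $|z^{(1)}(\tau)|\ge\frac\gamma2e^{\gamma\tau}$. By \eqref{read}, Lemma \ref{lem:large}(b) applies.

The function $z^{(2)}$ exists up to $\tau_*=\gamma^{-1}\log2<\frac12$. On $[0,\tau_*)$,
\[
1-2(1-e^{-\gamma\tau})=e^{\gamma(\tau_*-\tau)}-1\le2\gamma(\tau_*-\tau).
\]
Thus $|z^{(2)}(\tau)|\ge c(\tau_*-\tau)^{-2}$. By \eqref{read}, Lemma \ref{lem:large}(a) and Proposition \ref{prop:red}, the second game has no equilibrium for $T\ge\frac12$ and $x\ne0$.
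\end{proof}

\begin{corollary}
For games satisfying {\rm(A1)} with rational matrices and rates, deciding the STP is many-one equivalent to the halting problem. The STP is already undecidable for \eqref{model} with one fixed chain, among games that have a unique equilibrium on every horizon. For the same chain, existence of an equilibrium with $T=1$ and $x=e_1$ is undecidable.
\end{corollary}

\begin{proof}
Take $\cE$ to be the halting set in Theorem \ref{thm:main}, and use Corollary \ref{cor:re}.
\end{proof}

By \eqref{no}, the undecidability also holds for any weaker turnpike property that keeps the equilibrium states, or the control energies, bounded on $[0,1]$ as $T\to\infty$.

\begin{remark}
The terminal cost is inessential. The substitution $\tilde y=y-G_2(\alpha)m$ turns \eqref{mean3} into \eqref{mean} with zero terminal matrix, $N=I$, drift matrices $A_1^\top=A_2=-I-G_2$, and running matrix $\Lambda[G_2]-2G_2-G_2^2$. This is the mean system of a game with $B=Q=R=I$ and no terminal cost. The substitution preserves solvability and the STP.
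\end{remark}

\begin{remark}
With a single regime, \eqref{mean3} reduces to
\[
\big(I+\tfrac12(1-e^{-2T})G_2\big)m(T)=e^{-T}x.
\]
Estimate \eqref{yes} then holds for all $x$ and all large $T$ exactly when $\det(2I+G_2)\ne0$. Theorem \ref{thm:main} shows that no such test survives with switching, however small the bound $\rho$ on its rate.
\end{remark}

\subsection{Two-Player Games}

\begin{corollary}\label{cor:two}
Consider two-player LQ games with regime switching and rational coefficients.

{\rm(i)} Suppose that each cost is uniformly convex in the player's own control. Existence of an open-loop Nash equilibrium on $[0,1]$ from a given rational initial state is undecidable. Among games with a unique such equilibrium for every horizon and initial state, the validity of a turnpike estimate of the form \eqref{yes} is undecidable.

{\rm(ii)} Among zero-sum games with a global Riccati solution, the validity of such an estimate for the associated feedback saddle points is undecidable.
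\end{corollary}

\begin{proof}
(i) Let $G_2$ be $I-\Gamma_k$ or $I-\Gamma_k'$. Put $\kappa=1+|G_2|^2$ and $\widehat\Gamma=I-G_2/\kappa$. For $\{i,j\}=\{1,2\}$, player $i$ chooses an $\FF^\alpha$-progressive control for $\dot X^i=u^i-X^i$ in $\R^3$ and pays
\[
\E\Big[\int_0^T\big(|u^i|^2+3|X^i-X^j|^2\big)dt+\kappa|X^i(T)-\widehat\Gamma X^j(T)|^2\Big].
\]
By convexity, the Nash equilibria are characterized by $u^i=-Y^i$, where
\[
dY^i=\big(Y^i-3(X^i-X^j)\big)dt+dM^i,\qquad Y^i(T)=\kappa\big(X^i(T)-\widehat\Gamma X^j(T)\big).
\]
The differences $X^1-X^2$ and $Y^1-Y^2$ solve a mean system with running matrix $6I$ and terminal matrix $2\kappa I-G_2$. By Corollary \ref{cor:mono}, it is uniquely solvable and has the STP. The sums $X^1+X^2$ and $Y^1+Y^2$ solve \eqref{mean3}. The alternatives of Theorem \ref{thm:main} therefore carry over, with $x=X^1(0)+X^2(0)$.

(ii) Let $G_2=I-\Gamma_k$, so that $P$ is global. Consider
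\[
\dot X^1=-X^1+u+v,\qquad\dot X^2=-X^2+u-v,
\]
with payoff $J=\E\big[\int_0^T(|u|^2-|v|^2)dt+\lan G_2X^2(T),X^1(T)\ran\big]$. Define feedbacks by $u^*+v^*=-P^\top X^1$ and $u^*-v^*=-PX^2$. It\^o's formula for $\lan PX^2,X^1\ran$ gives
\[
J=\lan P(T,\alpha(0))X^2(0),X^1(0)\ran+\E\int_0^T\big(|u-u^*|^2-|v-v^*|^2\big)dt.
\]
So $(u^*,v^*)$ is the Riccati feedback saddle point. Along it, $(X^2,PX^2)$ solves \eqref{mean3}, and $(X^1,P^\top X^1)$ solves its transpose. Both systems have the STP if $k\in\cE$. Otherwise $X^2$ diverges as in \eqref{no} whenever $X^2(0)\ne0$.
\end{proof}

\subsection{Linear FBSDEs with Brownian Noise}

\begin{corollary}\label{cor:brown}
Consider linear FBSDEs with constant rational coefficients and a rational initial state, driven by a multidimensional Brownian motion. No algorithm decides whether such an equation has a square-integrable adapted solution on $[0,1]$.
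\end{corollary}

\begin{proof}
Keep $p_{\imath\jmath}$, $\rho$ and $\gamma$ from the proof of Theorem \ref{thm:main}, and let $G_2=I-\Gamma_k'$. Take independent Brownian motions $W_{\imath\jmath}$, $\imath,\jmath\in\cM$. For $\R^3$-valued unknowns, consider
\[
\begin{cases}
dX_\imath=-\big(\tfrac\gamma2X_\imath+Y_\imath\big)dt+\sum_\jmath X_\jmath\,dW_{\jmath\imath},\\[2pt]
dY_\imath=\big(\tfrac\gamma2Y_\imath-\rho\sum_\jmath p_{\imath\jmath}Z_\jmath^{\imath\jmath}\big)dt+\sum_{\jmath,l}Z_\imath^{\jmath l}\,dW_{\jmath l},\\[2pt]
X_\imath(0)=e_1,\qquad Y_\imath(1)=G_2(\imath)X_\imath(1).
\end{cases}
\]
Write $P_\imath=P(1-t,\imath)$ where this exists, and put $\eta_\imath=Y_\imath-P_\imath X_\imath$. By \eqref{ricD}, the drift of $\eta_\imath$ is
\[
\big(\tfrac\gamma2I+P_\imath\big)\eta_\imath-\rho\sum_\jmath p_{\imath\jmath}\big(Z_\jmath^{\imath\jmath}-P_\jmath X_\imath\big).
\]
The last bracket is the integrand of $\eta_\jmath$ against $W_{\imath\jmath}$. So $\eta$ solves a homogeneous linear backward equation with $\eta(1)=0$. If $k\in\cE$, taking $\eta=0$ produces a solution on $[0,1]$.

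Suppose that $k\notin\cE$ and a solution exists. Put $t_0=1-\tau_*$. On $(t_0,1]$ we have $\eta=0$ and $Z_\jmath^{\imath\jmath}=P_\jmath X_\imath$. Square integrability of $Z$, together with \eqref{iso}, gives
\[
\int_{t_0}^1(t-t_0)^{-4}\,\E|X(t)|^2dt<\infty.
\]
Hence $X(t_0)=0$. The conditional expectation of $X(t)/(t-t_0)$, given the past at $t_0$, tends to $-Y(t_0)$ in $L^2$ as $t\downarrow t_0$. The same integral therefore forces $Y(t_0)=0$.

The equation for $Y$ does not contain $X$, so $Y=0$ on $[0,t_0]$. Then $\E X_\imath(t_0)=e^{-\gamma t_0/2}e_1\ne0$, a contradiction. Thus a solution exists exactly when $k\in\cE$.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

Under (A1), the STP holds exactly when the Riccati trajectory enters the basin of a doubly stabilizing solution. When it does, a finite computation certifies the fact. No algorithm can certify every failure, because these Riccati equations contain all polynomial differential equations.

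The characterization is proved for additive individual noise only. The undecidability results pass to every larger class containing \eqref{model}. Our construction uses a large number of regimes and nonmonotone terminal interactions. We do not know whether two regimes suffice, or whether the state dimension can be lowered to two.

\end{document}
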